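\documentclass[10pt]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{objective}{Objective}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Time-constrained Protection of an Evader by Slower Defenders:\\ A Sharp Threshold and the Value of Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when defenders can protect an evader, for all time, from a faster pursuer that may maneuver and feint arbitrarily. The agents move in the plane with constant speeds $v$, lateral acceleration bounds $A$, and perfect information. The defenders are identical, deployed in advance, and faster than the evader, whose speed is $v_E$. Pursuer and defenders have lethal radius $\eps$. For defenders slower than the pursuer, we find a sharp threshold in the index $\Lambda=A^2/[v(v-v_E)]$. Suppose that the evader's route is fixed in advance. If the defenders have the larger index, a team whose size does not depend on $\eps$ protects the evader. If they have the smaller index, the size must grow as a power of $1/\eps$, on every route. If instead a moving evader may react to the pursuer, with any positive acceleration bound, the threshold disappears and a team of bounded size always suffices. In both favorable cases the pursuer is intercepted with a time margin of order $\sqrt\eps$. This order is optimal for a fixed team when the pursuer has strictly the largest acceleration bound. For a stationary asset, the threshold is equality of turn rates, and one suitably placed defender attains it.
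\end{abstract}

\section{Introduction}
An aircraft, a ship, or an installation (the \emph{evader}) may be escorted by protective vehicles (the \emph{defenders}) against an attacker (the \emph{pursuer}). Inexpensive defenders are typically slower and less agile than the pursuer, which can then dodge them in open space. Their remaining advantage is that the pursuer must eventually come to the evader.

Sinha, Kumar, and Mukherjee \cite{skm} treated this engagement as a problem of timing. Their defender is the fastest agent. It either intercepts the pursuer (the \emph{aggressive} stance) or meets the evader (the \emph{defensive} stance) ahead of the pursuer's arrival, while the evader maneuvers to make that arrival predictable. Their convergence proofs take the commanded accelerations to be available. They leave open which vehicles can achieve protection under steering limits, and how much the evader's help is worth. They also propose multiple defenders as a future direction.

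For two vehicles, the corresponding question was answered by Cockayne \cite{cockayne}. Point capture is possible from all initial states exactly when the chaser is faster and has at least the same lateral acceleration. Guarding, which goes back to Isaacs \cite{isaacs}, can demand less. Line-of-sight guidance keeps a defender between the adversaries and can reduce its speed and acceleration requirements \cite{yamasaki,ratnoo}. Linearized games with an attacker that must dodge an interceptor and still reach its target were studied in \cite{lipman,rubinsky}. In those models the arrival time is fixed, so the pursuer cannot use it against the defense. Nonlinear guarantees are available for turn-limited defenders that are faster than their opponents \cite{yan}. The closest work on a slower guard is that of Israeli, Shaferman, and Golan \cite{israeli}, who computed solutions of a nonlinear game with drag numerically. We know of no earlier criterion for slower defenders with nonlinear kinematics and a free arrival time.

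In this paper we obtain such a criterion, for the planar, constant-speed, perfect-information model of Section~\ref{sec:model}. The mechanism is the following. With a short time $\tau$ to go, a vehicle that must hit the evader can vary its arrival time by an amount proportional to $\Lambda\tau^3$ in the best geometry, which is a tail chase. A defender with the smaller index cannot cover all of the pursuer's choices, and the pursuer can repeat this at successively smaller scales. A turn by the evader, however, changes arrival times at order $\tau^2$. Thus even a very weak evader can cancel the pursuer's choice, provided that it turns in response to it.

The contributions are as follows. Throughout, the defenders are deployed in advance and both they and the pursuer are faster than the evader.
\begin{itemize}
\item For slower defenders and an evader on a fixed route, $\Lambda_D=\Lambda_P$ separates teams of bounded size from teams whose size grows as a power of $1/\eps$ (Theorems~\ref{thm:sched} and~\ref{thm:neg}). The threshold is the same for every route.
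\item A moving evader that reacts with any positive acceleration bound removes the threshold (Theorem~\ref{thm:react}). Hence an arbitrarily weak reaction achieves what no fixed number of additional defenders can.
\item Defenders with a strict advantage in speed or acceleration achieve a time margin independent of $\eps$ (Theorem~\ref{thm:agg}). If the pursuer is faster than they are and has strictly the largest acceleration bound, the best margin of a sufficiently large fixed team has order $\sqrt\eps$ in both favorable cases (Theorem~\ref{thm:margin}).
\item One slower defender, placed according to the pursuer's initial state, protects a stationary asset for every $\eps$ exactly when its turn rate is at least the pursuer's (Corollary~\ref{cor}).
\end{itemize}
Our team sizes come from a covering argument and may be large. We do not decide the case $\Lambda_D=\Lambda_P$ for a moving evader on a fixed route, nor prove an impossibility result for $v_D=v_P$.

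Section~\ref{sec:model} states the problem, and Section~\ref{sec:prelim} prepares the team's strategies. Sections~\ref{sec:agg} and~\ref{sec:def} treat the two stances. Section~\ref{sec:pursuer} gives the pursuer's strategies, and Section~\ref{sec:concl} concludes.

\section{Steered Vehicle Model and Objectives}\label{sec:model}
Let $e(\gamma)=(\cos\gamma,\sin\gamma)$ and $n(\gamma)=(-\sin\gamma,\cos\gamma)$, and write $e_i=e(\gamma_i)$, $n_i=n(\gamma_i)$. The pursuer $P$, the evader $E$, and each of $N$ identical defenders $D$ obey
\begin{equation}
\dot x_i=v_ie_i,\qquad \dot\gamma_i=u_i=a_i/v_i,\qquad |a_i|\le A_i ,
\end{equation}
with measurable controls. The \emph{state} of an agent is $(x_i,\gamma_i)$, and $r_{ij}=|x_i-x_j|$. We assume
\[
0\le v_E<\min\{v_P,v_D\},\qquad A_P,A_D>0,
\]
where $v_E=0$ means a stationary asset. For $i\in\{P,D\}$ define
\begin{equation}
\omega_i=\frac{A_i}{v_i},\qquad \Lambda_i=\frac{A_i^2}{v_i(v_i-v_E)}=\frac{v_i\omega_i^2}{v_i-v_E}.
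\end{equation}

The evader is \emph{scheduled} if it follows an admissible route that is fixed in advance and known to all. It is \emph{reactive} if $v_E,A_E>0$ and the team chooses $a_E$ during the engagement. This distinction concerns feedback, whereas the two cooperation modes of \cite{skm} concern communication.

Fix $r_0>0$. The team first chooses the defenders' initial states. The pursuer then chooses any initial state with $r_{EP}\ge r_0$. The team's strategies are nonanticipative: they may use the past and present of $a_P$. The pursuer strategies that we construct make finitely many decisions, based on past states only, so their play against any team strategy is well defined. Collisions within the team are ignored.

The pursuer \emph{arrives} at time $T$ if $r_{EP}(T)\le\eps$. It is \emph{intercepted} at time $t$ if $r_{DP}(t)\le\eps$ for some defender. For bookkeeping, all trajectories continue after these events. The team \emph{guarantees the margin} $\mu\ge0$ if every arrival, at any time $T$, is accompanied by an interception at a time $t\le T-\mu$. It \emph{protects} the evader if it guarantees the margin $0$.

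\begin{objective}
Decide when a team of fixed size protects the evader for all small $\eps>0$.
\end{objective}
\begin{objective}
Find the order in $\eps$ of the margin that such a team can guarantee.
\end{objective}

Below, $c$, $C$, and the constants in $O(\cdot)$ may depend on the speeds, the acceleration bounds, and $r_0$. They never depend on the route. Unless stated otherwise, they do not depend on $N$, $\eps$, or the small parameters still being chosen. We write $y\times z=y_1z_2-y_2z_1$, so that $y\times n(\gamma)=y\cdot e(\gamma)$.

\section{Deployment of the Team and the Time-to-go}\label{sec:prelim}
We first show that a finite team can always have a defender wherever one is needed.

\begin{lemma}\label{lem:steer}
(a) There is $L_0$ such that, for $P$ and for $D$, two states whose positions are a distance $d$ apart are joined by an admissible path of every length $L\ge d+L_0$.

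(b) For every $\delta>0$ there is $\eta>0$ with the following property. For every state $\xi$ and every $t\ge\delta$, the states from which a defender can reach $\xi$ in time exactly $t$ contain a ball of radius $\eta$.
\end{lemma}
\begin{proof}
(a) A left turn, a segment, and a left turn join the states with length at most $d+(2+4\pi)v/\omega$. Any remaining length of at least $2\pi v/\omega$ can be spent on one full circle.

(b) For $t=\delta$, take the arc of turn rate $\omega_D/2$ ending at $\xi$. Vary its heading by a smooth $\varphi$ with $\varphi(\delta)=0$, keeping the final state fixed. The first variation of the initial state is $(-v_D\int n(\gamma)\varphi\,dt,\ \varphi(0))$. This map is onto $\mathbb R^3$, because $\sin\gamma$ and $\cos\gamma$ are linearly independent along the arc. The inverse function theorem gives a ball, whose radius is independent of $\xi$ by Euclidean invariance. For $t>\delta$, append a straight segment.
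\end{proof}

\begin{lemma}\label{lem:station}
Given $\Delta,R_0,\eta,T_0>0$, a finite team can ensure the following for every motion of the evader. At each time $t_j=j\Delta$, $j\ge0$, every state with position within $R_0$ of $x_E(t_j)$ is at distance less than $\eta$ from the state of some defender that may be steered freely during $[t_j,t_j+T_0]$. These assignments do not conflict for different $j$.
\end{lemma}
\begin{proof}
Choose an integer $S$ with $(v_D-v_E)S\Delta\ge2v_DT_0+L_0$. Let $\mathcal G$ be a finite $\eta/2$-net of the states with positions within $R_0+v_ES\Delta$ of the origin. Use $S$ squads of $|\mathcal G|$ defenders. At time $t_j$, squad $j\bmod S$ is to occupy the translate of $\mathcal G$ by $x_E(\max\{t_j-S\Delta,0\})$. This gives the required covering.

For $j<S$, the initial deployment arranges this. At time $t_j+T_0$, each member of the squad knows its next station, which is at distance at most $v_DT_0+v_ES\Delta$. It has path length $v_D(S\Delta-T_0)$ available, so Lemma~\ref{lem:steer}(a) applies.
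\end{proof}

Next we define a time-to-go. Predict the evader's position by $\hat x_E(t;s)=x_E(t+s)$ if it is scheduled, extending the route straight for negative times. Use $\hat x_E(t;s)=x_E(t)+s\dot x_E(t)$ if it is reactive. Define the \emph{time-to-go} $\tau$ and the \emph{predicted miss} $m$ by
\begin{equation}\label{eq:tau}
\hat x_E(t;\tau)-x_P=v_P\tau e_P+mn_P .
\end{equation}
They are unique, since $v_Ps-\hat x_E(t;s)\cdot e_P$ increases in $s$ at rate at least $v_P-v_E$. Put
\[
h=t+\tau,\qquad V=\partial_s\hat x_E(t;\tau),\qquad k_P=v_P-V\cdot e_P\ge v_P-v_E,\qquad b_P=V\cdot n_P .
\]

\begin{lemma}\label{lem:tgo}
For a scheduled evader,
\begin{equation}\label{eq:hs}
\dot h=\frac{m}{k_P}u_P,\qquad \dot m=\Big(\frac{b_Pm}{k_P}-v_P\tau\Big)u_P .
\end{equation}
For a reactive evader,
\begin{equation}\label{eq:hr}
\dot h=\frac{mu_P+\tau a_E\,n_E\cdot e_P}{k_P}.
\end{equation}
In both cases there is $C_0$ such that, if $r_{EP}(T)\le\mu^2$ and $s=T-t\ge\mu$, then
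\begin{equation}\label{eq:tube}
|\tau(t)-s|+|m(t)|\le C_0s^2 .
\end{equation}
\end{lemma}
\begin{proof}
Differentiate \eqref{eq:tau} and take components along $e_P$ and $n_P$ to get \eqref{eq:hs} and \eqref{eq:hr}. If $r_{EP}(T)\le s^2$, the acceleration bounds give $\hat x_E(t;s)-x_P-v_Pse_P=O(s^2)$. The $e_P$ component gives $\tau-s=O(s^2)$, and then the $n_P$ component gives $m=O(s^2)$.
\end{proof}

\begin{remark}
Along an attack, $a_P$ enters $\dot h$ only at order $\tau^2$. In the derivative of the estimate $-r_{EP}/\dot r_{EP}$ used in \cite{skm}, it enters at order $\tau$. This gain of one order is what allows weak vehicles to keep pace.
\end{remark}

\section{Aggressive Stance of the Defenders}\label{sec:agg}
A defender with an advantage over the pursuer can collide with it away from the evader. The law below is classical parallel navigation \cite{shneydor}, and we include it to complete the classification.

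\begin{theorem}\label{thm:agg}
Suppose that $v_D>v_P$ or $A_D>A_P$, and let $0\le\mu<r_0/(v_P+v_E)$. For any motion of the evader, a team of fixed size guarantees the margin $\mu$ for all small $\eps\ge0$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:station} with small $\Delta$, $R_0=r_0+1$, $\eta=\Delta^3$, and $T_0=2\Delta$. Consider a time $t_j$ with $r_{EP}\le r_0$. If $A_D>A_P$, let $\gamma^0=\gamma_P+\pi$. Otherwise let $v_D\cos(\gamma^0-\gamma_P)=v_P$. In both cases $w^0=v_Pe_P-v_De(\gamma^0)$ satisfies
\begin{equation}\label{eq:adv}
A_D|w^0\cdot e(\gamma^0)|>A_P|w^0\cdot e_P| .
\end{equation}
Select a defender within $\eta$ of $(x_P+\Delta w^0,\gamma^0)$. For $z=x_P-x_D$ and $L=z\times\dot z$,
\[
L(t_j)=O(\Delta^3),\qquad \dot L=a_P\,z\cdot e_P-a_D\,z\cdot e_D .
\]
Choose $a_D$ so that $L$ falls linearly to zero in time $\Delta/2$ and then stays zero. In the first phase, $\dot L=O(\Delta^2)$ and $z=-(t_j+\Delta-t)w^0+O(\Delta^2)$. In the second, $z$ is antiparallel to $\dot z=w^0+O(\Delta)$ until $z=0$. By \eqref{eq:adv}, the command is admissible for small $\Delta$, and collision occurs before $t_j+2\Delta$.

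For small $\eps$ and $\Delta$, we have $\eps+(v_P+v_E)(\mu+3\Delta)\le r_0$. An arrival at $T$ therefore has $T\ge\mu+3\Delta$, and some $t_j\in[T-\mu-3\Delta,T-\mu-2\Delta]$ has $r_{EP}(t_j)\le r_0$. The collision above then occurs by time $T-\mu$.
\end{proof}

\section{Defensive Stance of the Defenders}\label{sec:def}
Without such an advantage, we steer a virtual defender to meet the evader at the same instant as the pursuer. A real defender flies slightly ahead of it and passes the pursuer earlier.

We choose, in this order, a large $K\ge8$, a small $\Delta$, and a small $\mu$. Constants in $O(\cdot)$ are independent of all three. At a time $t_j=j\Delta$ when no engagement is in progress, an \emph{engagement} starts if
\[
\Delta\le\tau\le3\Delta,\qquad |m|<2C_0\tau^2 .
\]
It is \emph{completed} when $\tau$ falls to $K\mu$, and \emph{aborted} if $|m|$ reaches $2C_0\tau^2$ first. During an engagement, Lemma~\ref{lem:tgo} gives $\dot\tau=-1+O(\tau)$. So $-2\le\dot\tau\le-3/4$, and the engagement lasts at most $4\Delta$. Between engagements a reactive evader flies straight. We use Lemma~\ref{lem:station} with $R_0=1$ and $T_0=5\Delta$.

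Consider an engagement starting at time $t_0$. A \emph{guide} is a virtual vehicle $(\tilde x,\tilde\gamma)$ of speed $v_D$. It is computed nonanticipatively, from a time $t_1\ge t_0$ with $\tau(t_1)\ge\Delta/2$ until the engagement ends. For a constant $\beta>0$, it must satisfy:
\begin{itemize}
\item[(G1)] $|\dot{\tilde\gamma}|\le\omega_D-\beta$;
\item[(G2)] $\tilde\gamma=\gamma^0+O(\Delta)$, where $|v_P\cos(\gamma^0-\gamma_P(t_0))-v_D|\ge\beta$;
\item[(G3)] at completion, $\tilde x+\tau\dot{\tilde x}=x_P+\tau\dot x_P+O(\tau^2)$.
\end{itemize}
Put $w^0=\dot x_P(t_0)-v_De(\gamma^0)$. Nothing is required if the engagement is aborted before $t_1$.

\begin{lemma}\label{lem:guide}
Suppose that, for every small $\Delta$, a team of size independent of $\mu$ can supply in each engagement a guide and a defender whose state at $t_1$ is $(\tilde x(t_1)-3\mu w^0,\tilde\gamma(t_1))$. Then, for every $\nu\ge1$, a team of fixed size guarantees the margin $\nu\sqrt\eps$ for all small $\eps>0$.
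\end{lemma}
\begin{proof}
Write $x_D=\tilde x+y$, $\gamma_D=\tilde\gamma+\psi$, and $w=\dot x_P-\dot{\tilde x}$. Then $\dot y=v_D(e_D-e(\tilde\gamma))=O(|\psi|)$. Introduce a scalar $\sigma$ with $\sigma(t_1)=3\mu$, and set
\[
F=y+(\tau-\sigma)\dot y+\sigma w .
\]
Initially $F=3\mu(w-w^0)=O(\mu\Delta)$. We require $F$ to fall linearly to zero in time $\Delta/8$ and then to stay zero. Thus $\dot F=O(\mu)$, and $F=0$ before completion. Differentiation gives
\begin{equation}\label{eq:F}
(\tau-\sigma)v_D\dot\psi\,n_D+\dot\sigma(\dot x_P-\dot x_D)
=\dot F-(1+\dot\tau)\dot y-(\tau-\sigma)v_D\dot{\tilde\gamma}\,(n_D-n(\tilde\gamma))-\sigma\dot w .
\end{equation}
Assume for now that $2\mu\le\sigma\le4\mu$ and $\tau|\psi|\le\mu$. Then $|\psi|\le1/K$. By (G2), $|e_D\cdot(\dot x_P-\dot x_D)|\ge\beta/2$ for large $K$ and small $\Delta$. Hence \eqref{eq:F} determines $\dot\psi$ and $\dot\sigma$. Its right side is $O(\mu)$, so $\tau|\dot\psi|+|\dot\sigma|=O(\mu)$. Since $\tau$ decreases,
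\[
|\sigma-3\mu|+\tau|\psi|\le\int_{t_1}^t(|\dot\sigma|+\tau|\dot\psi|)=O(\mu\Delta).
\]
The assumed bounds therefore persist for small $\Delta$. Also $|\dot\psi|=O(1/K)\le\beta$, so the defender's command is admissible by (G1).

If the engagement is completed at $t_*$, then (G3) and $F=0$ give, at that time,
\[
x_P-x_D+(\tau-\sigma)(\dot x_P-\dot x_D)=O(K^2\mu^2).
\]
By the acceleration bounds, $r_{DP}\le C_1\mu^2$ at the time $t_*+K\mu-\sigma\le t_*+(K-2)\mu$. Here $C_1=O(K^2)$.

Now suppose that $r_{EP}(T)\le\mu^2$. For small $\Delta$ we have $T\ge7\Delta$. For $\mu\le s=T-t\le7\Delta$, \eqref{eq:tube} gives $|\tau-s|\le s/10$ and $|m|<2C_0\tau^2$. At the time $t_j$ with $1.5\Delta\le s<2.5\Delta$, an engagement therefore starts or is already in progress. It began after $T-7\Delta$, so it cannot be aborted before $T-\mu$. Since $\tau(T-\mu)<K\mu$, it is completed at some $t_*<T-\mu$.

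At that time $s\le2K\mu$, and \eqref{eq:tube} gives $T-t_*\ge K\mu-4C_0K^2\mu^2\ge(K-1)\mu$. Thus a defender is within $C_1\mu^2$ of the pursuer at a time no later than $T-\mu$.

Finally take $\mu=\nu\sqrt\eps$. Replace each defender by a rigid cluster of translates, with offsets forming an $\eps$-net of the disc of radius $C_1\nu^2\eps$. The size of this cluster is independent of $\eps$.
\end{proof}

\subsection{Scheduled Evader}
The guide will replay the pursuer's turns on a compressed clock. The replay reproduces the pursuer's predicted arrival time $h$ exactly.

\begin{theorem}\label{thm:sched}
Suppose that the evader is scheduled and $\Lambda_D>\Lambda_P$. For every $\nu\ge1$, a team whose size is independent of the route and of $\eps$ guarantees the margin $\nu\sqrt\eps$ for all small $\eps>0$.
\end{theorem}
\begin{proof}
Choose a small $\alpha>0$ and $q\in(1/2,1)$ such that
\begin{equation}\label{eq:q}
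\Lambda_P\,\frac{v_D-v_E\cos\alpha}{q^3v_D}<\omega_D^2 .
\end{equation}
This is possible because $\omega_D^2=\Lambda_D(v_D-v_E)/v_D$. Choose $\gamma^0$ within $\alpha$ of the direction of $V(t_0)$, which is arbitrary if $v_E=0$, so as to maximize $|v_P\cos(\gamma^0-\gamma_P(t_0))-v_D|$. This function of $\gamma^0$ vanishes on no interval. By compactness, its maximum has a uniform positive lower bound.

Let $s$ denote time along the pursuer's trajectory, and let primes denote $d/ds$. For a heading $\Gamma(s)$, put $k_D=v_D-V\cdot e(\Gamma)$ and $b_D=V\cdot n(\Gamma)$. Start with $\Gamma(t_0)=\gamma^0$, and fix the constant $\lambda>0$ by $\lambda^2=qk_Dv_D/(k_Pv_P)$ at $s=t_0$. Define
\begin{align}
\Gamma'&=\frac{k_D}{\lambda k_P}u_P, &
\tau_D&=\frac{\lambda^2k_Pv_P}{k_Dv_D}\,\tau+\frac{\lambda(b_D-\lambda b_P)}{k_Dv_D}\,m,\label{eq:replay}\\
t_D&=h-\tau_D, & X&=x_E(h)-v_D\tau_De(\Gamma)-\lambda m\,n(\Gamma).\label{eq:X}
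\end{align}
By \eqref{eq:hs} and \eqref{eq:replay},
\begin{align*}
X'\cdot e(\Gamma)&=(v_D-k_D)h'-v_D\tau_D'+\lambda m\Gamma'=v_Dt_D',\\
X'\cdot n(\Gamma)&=u_P\Big[\frac{(b_D-\lambda b_P)m}{k_P}+\lambda v_P\tau-\frac{v_Dk_D\tau_D}{\lambda k_P}\Big]=0 .
\end{align*}
The two coefficients in $\tau_D$ are bounded and uniformly Lipschitz, and the first equals $q$ at $t_0$. During the engagement, $m=O(\tau^2)$, $m'=O(\tau)$, and $h'=O(\tau^2)$. Consequently,
\begin{equation}\label{eq:clock}
\tau_D=(q+O(\Delta))\tau,\qquad t_D'=q+O(\Delta),\qquad t_D-s=(1-q+O(\Delta))\tau>0 .
\end{equation}
So $\tilde x(t_D(s))=X(s)$ defines, from $t_1=t_D(t_0)$ on, a vehicle of speed $v_D$ and heading $\Gamma(s)$. It uses only the pursuer's past, because $t_D(s)>s$. Its squared turn rate satisfies
\[
\Big(\frac{\Gamma'}{t_D'}\Big)^2\le\frac{k_Dv_P\omega_P^2}{q^3v_Dk_P}\bigg|_{s=t_0}+O(\Delta)
\le\Lambda_P\frac{v_D-v_E\cos\alpha}{q^3v_D}+O(\Delta).
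\]
Thus (G1) follows from \eqref{eq:q}, and (G2) holds by construction.

If $t=t_D(s)$ lies in the engagement, then $h(t)-h(s)=O(\tau(s)^3)$. Hence $\tau(t)=\tau_D(s)+O(\tau(s)^3)\ge\tau(s)/2$. In particular, $\tau(t_1)\ge\Delta/2$. By \eqref{eq:X} and \eqref{eq:tau}, both $\tilde x+\tau\dot{\tilde x}$ and $x_P+\tau\dot x_P$ equal $x_E(h(t))+O(\tau(t)^2)$. This is (G3).

The state $(X(t_0)-3\mu w^0,\gamma^0)$ is known at $t_0$, and $t_1-t_0\ge(1-q)\Delta/2$. By Lemma~\ref{lem:steer}(b), it can be reached at $t_1$ from a ball of states whose radius $\eta$ depends only on $\Delta$ and the constants. The positions in this ball are within $O(\Delta)$ of $x_E(t_0)$. Lemma~\ref{lem:station} supplies a defender in the ball, and Lemma~\ref{lem:guide} completes the proof.
\end{proof}

\subsection{Reactive Evader}
The team now has two controls. Together they keep the guide on a collision course with the evader and match its arrival time to the pursuer's.

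\begin{theorem}\label{thm:react}
Suppose that the evader is reactive. For all $A_D>0$, $v_D>v_E$, and $\nu\ge1$, a team whose size is independent of $\eps$ guarantees the margin $\nu\sqrt\eps$ for all small $\eps>0$.
\end{theorem}
\begin{proof}
For a virtual vehicle with lateral acceleration $\tilde a$, let
\[
M=\tilde x+\tau\dot{\tilde x}-x_E-\tau\dot x_E,\qquad g=\frac{n_E\cdot e_P}{k_P},\qquad B=g(\dot{\tilde x}-\dot x_E)-n_E .
\]
Equation \eqref{eq:hr} gives
\begin{equation}\label{eq:M}
\dot M=\tau\big[\tilde a\,n(\tilde\gamma)+a_EB\big]+\frac{mu_P}{k_P}(\dot{\tilde x}-\dot x_E).
\end{equation}
The two control directions are independent when
\[
e(\tilde\gamma)\cdot B=g\big(v_D-v_E\cos(\tilde\gamma-\gamma_E)\big)-\sin(\tilde\gamma-\gamma_E)
\]
is nonzero. This and $v_P\cos(\tilde\gamma-\gamma_P)-v_D$ are nonzero trigonometric polynomials in $\tilde\gamma$. At $t_0$, let $\gamma^0$ maximize the modulus of their product. By compactness in $(\gamma_P,\gamma_E)$, both factors are then uniformly bounded away from zero. They remain so while the headings change by $O(\Delta)$.

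Take $\eta=\Delta^3$ and $\mu\le\Delta^3$. Lemma~\ref{lem:station} supplies a defender within $\eta$ of the state $(x_E+\tau\dot x_E-\tau v_De(\gamma^0),\gamma^0)$. Start the guide at $t_1=t_0$, from this defender's state translated by $3\mu w^0$. Then $M(t_0)=O(\Delta^3)$.

Solve \eqref{eq:M} for $(\tilde a,a_E)$ so that $M$ falls linearly to zero in time $\Delta/4$ and then stays zero. Since $\tau\ge\Delta/2$ during the first phase, $\dot M=O(\tau^2)$ throughout. Since also $m=O(\tau^2)$, we obtain
\[
|\tilde a|+|a_E|=O(\tau)=O(\Delta).
\]
For small $\Delta$, the evader's command is admissible and (G1) and (G2) hold. At completion, $M=0$, and \eqref{eq:tau} gives $\tilde x+\tau\dot{\tilde x}=x_P+\tau\dot x_P+mn_P$. This is (G3), so Lemma~\ref{lem:guide} applies.
\end{proof}

\begin{remark}
The evader in \cite{skm} nullifies its line-of-sight rate, which requires it to offset the pursuer's acceleration normal to that line. Here it offsets only the drift of the arrival time. The acceleration needed for this tends to zero with the time-to-go.
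\end{remark}

\section{Strategy of the Pursuer}\label{sec:pursuer}
Throughout this section $v_D<v_P$. The pursuer must dodge defenders on its way in, and must arrive when none of them can be at the evader. We treat these tasks separately.

We use one elementary inequality. If $e$ is a unit vector, $0\le v<v_P$, $w=v_Pe_P-ve$, and $\hat w=w/|w|$, then
\begin{equation}\label{eq:geom}
\hat w\cdot e_P\ge\max\Big\{|\hat w\cdot e|,\ \frac{v_P-v}{v_P+v}\Big\}.
\end{equation}
Indeed, $w\cdot e_P\ge v_P-v$ and $(w\cdot e_P)^2-(w\cdot e)^2=(v_P^2-v^2)(e_P\times e)^2$.

\subsection{Dodging the Defenders}
The following auxiliary lemma uses maneuvers on nested scales. That idea is due to Chernous'ko \cite{chern}, who used it for simple motion.

\begin{lemma}\label{lem:dodge}
Let $A_D<A_P$ and $T_1>0$. There are $c,C,p_1>0$, depending on $T_1$, with the following property. Suppose that $N$ defenders start at distance at least $d\in(0,1]$ from the pursuer, and let $0<\ell\le cd$. Then there is a rule that overrides the pursuer's command for a total time at most $C\ell$ and keeps
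\[
r_{DP}\ge c\ell^2N^{-p_1}\quad\text{on }[0,T_1]
\]
for every defender, whatever admissible command is used at other times.
\end{lemma}
\begin{proof}
Put $v_\pm=v_P\pm v_D$, $A=A_P+A_D$, and $r_*=v_-^2/(2A)$. For a given defender, write $z=x_P-x_D$ and $w=\dot z$, so that $v_-\le|w|\le v_+$. A \emph{pass} is a maximal time interval on which the range $|z|$ is less than $r_*$. During a pass,
\begin{equation}\label{eq:convex}
\tfrac{d}{dt}(z\cdot w)\ge v_-^2/2 ,
\end{equation}
so the range first decreases and then increases. We count only passes that reach range $r_*/2$ in $[0,T_1]$. There are at most $N_0=N(1+2v_+T_1/r_*)$ of them.

Let $H=\lceil6v_+^2/v_-^2\rceil$ and $K'=(H+5)v_+$, and let $\theta>0$ be a small constant. Put $\ell_j=\theta^j\ell$ and $N_j=(2/3)^jN_0$. Let $J$ be least with $N_J<1$. We take $\ell$ small enough that $K'\ell<r_*/2$.

\emph{The rule.} For each $j<J$, consider each multiple of $\ell_j$ at which no dodge of level $j$ is running. List the unmarked passes that are closing ($z\cdot w<0$) and have range in $[v_-\ell_j/2,3v_+\ell_j]$. If there are at least $\frac23N_j$, choose a sign $\varsigma$ such that $\varsigma\,w\times z\ge0$ for at least half of them, and mark those with $j$. Then run a \emph{dodge of level $j$}, which commands $a_P=\varsigma A_P$ for time $H\ell_j$. When several dodges are running, the highest level is obeyed.

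\emph{Few passes survive each level.} Let $U_j$ be the set of passes never marked with a level below $j$. We claim that
\begin{equation}\label{eq:count}
\text{at any time, at most $N_j$ passes in $U_j$ have range at most $K'\ell_j$.}
\end{equation}
This is clear for $j=0$. Assume it for $j$, and consider the passes in $U_{j+1}$ with range at most $K'\ell_{j+1}$ at a time $t'$. There are none if $t'<2\ell_j$, because $\ell\le cd$. Otherwise, choose a multiple $t$ of $\ell_j$ with $\ell_j\le t'-t\le2\ell_j$. Each of these passes satisfies
\[
z(t)=-(t'-t)w(t)+O(\theta\ell_j+\ell_j^2).
\]
So at time $t$ it is closing, with range in $[v_-\ell_j/2,3v_+\ell_j]$. It is also unmarked, since it belongs to $U_{j+1}$ and has not yet been close enough for a higher level.

If no dodge of level $j$ runs or starts at $t$, there are thus fewer than $\frac23N_j$ such passes. Otherwise that dodge marked at least $N_j/3$ passes in $U_j\setminus U_{j+1}$. At $t'$ these have range at most $3v_+\ell_j+(H+2)v_+\ell_j=K'\ell_j$. By the induction hypothesis, at most $\frac23N_j$ others remain. This proves \eqref{eq:count}.

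\emph{Marked passes miss.} Consider a dodge of level $j$ starting at $t_0$. Passes marked by overlapping dodges of higher level belong to $U_j$ and have range at most $K'\ell_j$ at $t_0$. By \eqref{eq:count}, at most $3(3/2)^k$ of these dodges have level $j+k$. The total interruption is therefore
\[
\iota\le3H\ell_j\sum_{k\ge1}(3\theta/2)^k=O(\theta\ell_j).
\]
For a pass marked at $t_0$, set $Y=\varsigma\,\hat w(t_0)\times z$. Then $Y(t_0)\ge0$, $\dot Y(t_0)=0$, and
\[
\ddot Y=\varsigma\big(a_P\,\hat w(t_0)\cdot e_P-a_D\,\hat w(t_0)\cdot e_D\big).
\]
By \eqref{eq:geom}, for small $\ell$, we have $\ddot Y\ge g:=(A_P-A_D)v_-/(2v_+)$ while this dodge is obeyed. At other times $\ddot Y\ge-A$. For small $\theta$ it follows that
\[
Y(t_0+s)\ge\tfrac12gs^2-(g+A)\iota s\ge\tfrac14gs^2
\quad\text{for}\quad \frac{v_-\ell_j}{4v_+}\le s\le H\ell_j .
\]
Earlier in the pass, the range is at least $v_-\ell_j/4$. After the dodge, the range increases, by \eqref{eq:convex} and the choice of $H$. So this pass has range at least $c\ell_j^2$ throughout.

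Since $N_J<1$, \eqref{eq:count} shows that unmarked passes never come within $K'\ell_J$. Thus all ranges are at least $c\ell_J^2\ge c\ell^2N^{-p_1}$, as $J=O(1+\log N)$. Finally, there are at most $3(3/2)^j$ dodges of level $j$ in all, so their total duration is $O(\ell)$.
\end{proof}

\subsection{Choosing the Arrival Time}
The next lemma gives the pursuer two arrival times that no single defender can both cover.

\begin{lemma}\label{lem:fork}
Suppose that the evader is scheduled and $\Lambda_D<\Lambda_P$. There are $\kappa\in(0,\frac12)$ and $C_2$ such that the following holds for all small $\rho>0$. Let a pursuer trajectory be straight from time $T-2\rho$, with heading $\gamma$, and hit the evader at $T$. Assume that $\dot x_E(T)\cdot e(\gamma)\ge v_E-\kappa$. Then it has two admissible modifications after $T-2\rho$, labeled $\pm$, such that:
\begin{itemize}
\item[(i)] they coincide until $T-\rho$, and are straight from $T-\kappa\rho$, with headings within $C_2\rho$ of $\gamma$;
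\item[(ii)] they hit the evader at times $T^\pm$ with $|T^\pm-T|\le C_2\rho^3$;
\item[(iii)] for every defender state at $T-\rho$, there is a sign for which every continuation has $r_{DE}(T^\pm)\ge\kappa\rho^3$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the compact set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Define
\[
\Theta(\eta)=\max\Big\{\int_0^1(f^2-g^2):\ f,g\in\mathcal L,\ \Big|\int_0^1(f-g)\Big|\le\eta\Big\}.
\]
Then $\Theta(0)>0$, and $\Theta(\eta)\to\Theta(0)$ as $\eta\to0$ by compactness.

Let $\chi(s)=\min\{\max\{s,0\},\frac12\}$. Take a maximizing pair for $\Theta(0)$ and multiply it by a factor slightly below $1$. Freeze both functions on a sufficiently short final interval, and restore equality of their means by adding a small multiple of $\chi$ to one. This gives $f^\pm\in\mathcal L$ with Lipschitz constants below $1$, constant near $1$, and with a common mean $\bar f$. Moreover, $\Theta'=\int((f^+)^2-(f^-)^2)$ is as close to $\Theta(0)$ as we wish. Since $\Lambda_P>\Lambda_D$, we can choose $f^\pm$, and then $\kappa$, so that $f^\pm$ are constant on $[1-\kappa,1]$ and
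\begin{equation}\label{eq:gap}
\frac{v_P\omega_P^2\Theta'}{v_P-v_E+\kappa}>\Lambda_D\Theta(0)+\frac{4\kappa}{v_D-v_E}.
\end{equation}

\emph{The two trajectories.} Put $b=-2\bar f/3$, so that $|b|\le1/3$. Let $\varphi^\pm(s)=b(1+s)$ on $[-1,0]$ and $\varphi^\pm=b+f^\pm$ on $[0,1]$. Then $\int_{-1}^1\varphi^\pm=0$ and $\int_{-1}^1((\varphi^+)^2-(\varphi^-)^2)=\Theta'$. At time $T-\rho+\rho s$, use the heading
\[
\gamma+\omega_P\rho\,\big(\varphi^\pm(s)+\zeta\chi(s)\big),\qquad|\zeta|\le Z\rho,
\]
and continue straight afterwards. For fixed $Z$ and small $\rho$, this is admissible and satisfies (i). With $e=e(\gamma)$ and $n=n(\gamma)$, Taylor expansion gives
\[
x_P(T)-x_E(T)=v_P\omega_P\rho^2\zeta\Big(\int\chi\Big)n-\tfrac12v_P\omega_P^2\rho^3\Big(\int(\varphi^\pm)^2\Big)e+O(\rho^4).
\]
Hence, at time $T$, equation \eqref{eq:tau} gives
\[
\tau=\frac{v_P\omega_P^2\rho^3\int(\varphi^\pm)^2}{2(v_P-\dot x_E(T)\cdot e)}+O(\rho^4),\qquad
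m=\tau\,\dot x_E(T)\cdot n-v_P\omega_P\rho^2\zeta\int\chi+O(\rho^4).
\]
Only the remainders have constants depending on $Z$. For large $Z$ and then small $\rho$, $m$ changes sign as $\zeta$ ranges over $[-Z\rho,Z\rho]$. On each branch choose $\zeta$ with $m=0$. That branch hits the evader at $T^\pm=T+\tau$, which proves (ii). Furthermore,
\begin{equation}\label{eq:spread}
\frac{2(T^+-T^-)}{\rho^3}\ge\frac{v_P\omega_P^2\Theta'}{v_P-v_E+\kappa}-O(\rho).
\end{equation}

\emph{A defender cannot cover both.} Suppose that (iii) fails. Then two defender trajectories $x^\pm$ have a common state at $T-\rho$, with heading $\gamma_D$, and $|x^\pm(T^\pm)-x_E(T^\pm)|<\kappa\rho^3$. Therefore
\[
x^+(T)-x^-(T)=-(T^+-T^-)\big(v_De_D-\dot x_E(T)\big)+\xi+O(\rho^4),\qquad|\xi|\le2\kappa\rho^3 .
\]
Their headings on $[T-\rho,T]$ have the form $\gamma_D+\omega_D\rho g^\pm(s)$ with $g^\pm\in\mathcal L$. So also
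\[
x^+(T)-x^-(T)=v_D\omega_D\rho^2\Big(\int(g^+-g^-)\Big)n_D-\tfrac12v_D\omega_D^2\rho^3\Big(\int\big((g^+)^2-(g^-)^2\big)\Big)e_D+O(\rho^4).
\]
The $n_D$ components give $\int(g^+-g^-)=O(\rho)$. Since $v_D-\dot x_E\cdot e_D\ge v_D-v_E$, the $e_D$ components then give
\[
\frac{2(T^+-T^-)}{\rho^3}\le\Lambda_D\Theta(O(\rho))+\frac{4\kappa}{v_D-v_E}+O(\rho).
\]
For small $\rho$, this contradicts \eqref{eq:gap} and \eqref{eq:spread}.
\end{proof}

\begin{theorem}\label{thm:neg}
Suppose that the evader is scheduled, $v_D<v_P$, and $\Lambda_D<\Lambda_P$. For every $r_1>0$ there are $c,p>0$, independent of the route and of $N$, such that the following holds. From any initial state with $r_{EP}\le r_1$ and with all $N$ defenders at distance at least $d\in(0,1]$, the pursuer can hit the evader exactly while keeping
\[
r_{DP}\ge cd^2N^{-p}
\]
for every defender. In particular, protection requires $N\ge c'\eps^{-1/(p+2)}$ for a constant $c'>0$.
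\end{theorem}
\begin{proof}
The hypotheses imply $A_D<A_P$. We construct a virtual reference trajectory and follow it with the overrides of Lemma~\ref{lem:dodge}.

Take $T_0$ large, depending only on $r_1$ and the constants, and let $\gamma$ be the evader's heading at $T_0$. By Lemma~\ref{lem:steer}(a) and $v_P>v_E$, the reference can reach $(x_E(T_0)-v_Pe(\gamma),\gamma)$ at time $T_0-1$. Continuing straight, it would hit the evader at $T_0$.

Let $\rho_i=\vartheta^i\rho_0$, with small constants $\vartheta$ and $\rho_0$, and let $I=\lfloor\log_2N\rfloor+1$. For $i=0,\dots,I-1$, apply Lemma~\ref{lem:fork} with the current hitting time $T_i$ and $\rho=\rho_i$. At time $T_i-\rho_i$, observe the defenders. Choose a sign that satisfies (iii) for at least half of those not yet eliminated, and call these eliminated. Let $T_{i+1}$ be the new hitting time.

The next stage starts on the straight part, since $2\rho_{i+1}+C_2\rho_i^3\le\kappa\rho_i$. The alignment hypothesis persists, since the total changes in heading and hitting time are $O(\rho_0)$. After $I$ stages, every defender has been eliminated.

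A defender eliminated at stage $i$ has $r_{DE}(T_{i+1})\ge\kappa\rho_i^3$, and $|T_I-T_{i+1}|\le2C_2\vartheta^3\rho_i^3$. For small $\vartheta$, every defender thus satisfies
\begin{equation}\label{eq:clear}
r_{DE}(T_I)\ge\delta:=\tfrac12\kappa\rho_{I-1}^3\ge cN^{-p_2},
\end{equation}
where $p_2$ is a constant. This holds whatever the real pursuer does.

Let $s=c_1\delta$ and $\ell=c_2ds^2$, with $c_1$ and then $c_2$ small. The reference is straight on $[T_I-s,T_I]$. Until $T_I-s$, the real pursuer uses the reference command, subject to the overrides of Lemma~\ref{lem:dodge} with horizon $T_0+1$. It keeps $r_{DP}\ge c\ell^2N^{-p_1}$, and its state differs from the reference by $O(\ell)$. So $|h-T_I|+|m|=O(\ell)$ at time $T_I-s$.

It now commands $u_P=\omega_P\sign m$ until $m=0$. By \eqref{eq:hs}, $|m|$ decreases at rate at least $v_P\omega_Ps/4$ while $\tau\ge s/2$, and $\dot h=O(\ell)$. Hence $m=0$ after a time $O(\ell/s)\le s/8$, and $|h-T_I|\le s/4$. The pursuer then flies straight and hits the evader at time $h$. During this last phase it is within $O(s)$ of $x_E(T_I)$. By \eqref{eq:clear}, every defender stays at least $\delta-v_Ds$ from that point. So $r_{DP}\ge\delta/2$, and the first assertion follows.

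For the second, take $N+1$ points spaced $1/N$ apart on a radial segment with $r_0\le r_{EP}\le r_0+1$. One of them is at distance at least $1/(2N)$ from every defender. Starting there, the pursuer defeats the team unless $\eps\ge cN^{-p-2}/4$.
\end{proof}

\begin{remark}
A power law is the correct type of growth. By the proof of Lemma~\ref{lem:station}, a defender can stay within a bounded distance of the evader. So a rigid cluster of $O(\eps^{-2})$ translates always protects it.
\end{remark}

\begin{corollary}\label{cor}
Let $v_E=0$ and $v_D<v_P$, and fix a pursuer state away from the asset. If $\omega_D\ge\omega_P$, one defender, suitably placed away from the pursuer, protects the asset for every $\eps\ge0$. If $\omega_D<\omega_P$, every finite team placed away from the pursuer fails for all small $\eps$.
\end{corollary}
\begin{proof}
For the first statement, use the line-of-sight rule of \cite{yamasaki,ratnoo} in the form $x_D=x_E+(v_D/v_P)(x_P-x_E)$. It requires only $u_D=u_P$, and it gives $r_{DP}=(1-v_D/v_P)r_{EP}$. The second statement follows from Theorem~\ref{thm:neg}, since $\Lambda_i=\omega_i^2$.
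\end{proof}

\subsection{Limiting the Time Margin}
\begin{theorem}\label{thm:margin}
Suppose that $v_D<v_P$ and $A_P>\max\{A_D,A_E\}$. For every $N$ there is $C_N$ such that, for all small $\eps>0$, no team of $N$ defenders guarantees a margin greater than $C_N\sqrt\eps$. This holds for scheduled and for reactive evaders.
\end{theorem}
\begin{proof}
As above, the pursuer starts with $r_0\le r_{EP}\le r_0+1$ and at distance at least $1/(2N)$ from all defenders. Put $z=x_P-x_E$, $r=|z|$, $\hat z=z/r$, and $W=\hat z\times\dot z$. It chooses its initial heading so that $W=0$ and $\dot r<0$. We have
\[
\dot W=-\frac{\dot rW}{r}+a_P\,\hat z\cdot e_P-a_E\,\hat z\cdot e_E .
\]
When $W=0$ and $\dot r<0$, the vector $-\hat z$ is the direction of $\dot z$, so \eqref{eq:geom} applies with $v=v_E$. By continuity there are $\beta,g>0$ such that the following hold while $\dot r<0$ and $|W|\le\beta\min\{r,1\}$. First, $\dot r\le-(v_P-v_E)/2$. Second, $|\dot W|\le C$ under any command. Third, $a_P=A_P\sign W$ makes a nonzero $|W|$ decrease at rate at least $g$.

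The pursuer samples this command with a step $\delta\le\ell$, and uses the overrides of Lemma~\ref{lem:dodge} with horizon $2(r_0+1)/(v_P-v_E)$. Whenever $|W|>C\delta$, the sampled sign is correct, so $|W|$ can increase only during overrides. Hence $|W|=O(\ell)$ as long as $r\ge C'\ell$, for a suitable constant $C'$.

Stop the overrides at the first sample with $r\le C''\ell$. If $C''$ is large enough, $|W|$ falls to $O(\delta)$ before $r$ reaches $C'\ell$. It remains $O(\delta)$ until $r=O(\delta)$. For small $\delta$, the pursuer thus arrives within time $O(\ell)$ of stopping the overrides.

Until the overrides stop, $r_{DP}\ge c\ell^2N^{-p_1}$. This exceeds $\eps$ if $\ell$ is a suitable multiple of $\sqrt\eps$, depending on $N$. The margin is therefore $O(\ell)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For planar, constant-speed agents with perfect information, and pre-deployed defenders faster than the evader, the results are summarized below.
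\begin{center}
\begin{tabular}{llll}
\toprule
Defenders & Evader & Team size as $\eps\to0$ & Guaranteed margin\\
\midrule
$v_D>v_P$ or $A_D>A_P$ & either & bounded & independent of $\eps$\\
$\Lambda_D>\Lambda_P$ & scheduled & bounded & at least $\sqrt\eps$\\
any $A_D>0$ & reactive & bounded & at least $\sqrt\eps$\\
$v_D<v_P$ and $\Lambda_D<\Lambda_P$ & scheduled & at least a power of $1/\eps$ & ---\\
\bottomrule
\end{tabular}
\end{center}
For slower defenders escorting a scheduled evader, the critical acceleration is
\[
A_D^*=A_P\sqrt{\frac{v_D(v_D-v_E)}{v_P(v_P-v_E)}} .
\]
With the speeds $v_E=100$ m/s and $v_P=300$ m/s used in \cite{skm}, defenders flying at $150$ m/s have $A_D^*\approx0.35A_P$. The same defenders need $0.5A_P$ at a stationary asset. With a reactive evader, any positive acceleration suffices.

The smallest sufficient team, the exact power of $1/\eps$ below the threshold, and the boundary cases named in the introduction remain open. Measurement errors and autopilot lag are also natural subjects for further work.

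\begin{thebibliography}{99}
\bibitem{skm} A. Sinha, S. R. Kumar, and D. Mukherjee, ``Three-agent time-constrained cooperative pursuit-evasion,'' \emph{J. Intell. Robot. Syst.}, 2022, doi:10.1007/s10846-022-01570-y; arXiv:2106.01895.
\bibitem{cockayne} E. Cockayne, ``Plane pursuit with curvature constraints,'' \emph{SIAM J. Appl. Math.}, vol.~15, pp.~1511--1516, 1967.
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
\bibitem{yamasaki} T. Yamasaki and S. N. Balakrishnan, ``Triangle intercept guidance for aerial defense,'' AIAA Paper 2010-7876, 2010.
\bibitem{ratnoo} A. Ratnoo and T. Shima, ``Line-of-sight interceptor guidance for defending an aircraft,'' \emph{J. Guid. Control Dyn.}, vol.~34, pp.~522--532, 2011.
\bibitem{lipman} Y. Lipman and J. Shinar, ``A linear pursuit-evasion game with a state constraint for a highly maneuverable evader,'' in \emph{New Trends in Dynamic Games and Applications}. Birkh\"auser, 1995.
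\bibitem{rubinsky} S. Rubinsky and S. Gutman, ``Three-player pursuit and evasion conflict,'' \emph{J. Guid. Control Dyn.}, vol.~37, pp.~98--110, 2014.
\bibitem{yan} R. Yan, X. Duan, R. Zou, X. He, Z. Shi, and F. Bullo, ``Multiplayer homicidal chauffeur reach-avoid games: A pursuit enclosure function approach,'' arXiv:2311.02389, 2023.
\bibitem{israeli} N. Israeli, V. Shaferman, and O. Golan, ``Flyby distance pursuit for guarding a target with an inferior guard,'' arXiv:2606.13012, 2026.
\bibitem{shneydor} N. A. Shneydor, \emph{Missile Guidance and Pursuit: Kinematics, Dynamics and Control}. Horwood, 1998.
\bibitem{chern} F. L. Chernous'ko, ``A problem of evasion from many pursuers,'' \emph{J. Appl. Math. Mech.}, vol.~40, pp.~11--20, 1976.
\end{thebibliography}

\end{document}
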